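# Learning on Arbitrary Directed Graphs through Random-Walk Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic semi-supervised learning and Laplacian smoothing are defined by a random walk, so they apply to directed graphs. Spectral sparsifiers of directed graphs, however, control errors in norms weighted by the stationary distribution, which can be exponentially small at the nodes of interest. We prove that every weighted directed graph on $n$ nodes has a random reweighted sub-graph with $O(n\log^{12}(n)/\varepsilon^2)$ edges that preserves these predictions at every node. The sub-graph is built without the labels. For any fixed labeled set, labels in $[0,1]$ and regularization, with high probability no prediction changes by more than $\varepsilon$. The size does not depend on the weights, the mixing time or the stationary distribution, and it is optimal up to logarithmic factors. It follows that every irreducible Markov chain has a sub-chain of this size that preserves all stationary probabilities and commute times to relative error $\varepsilon$, and all probabilities of reaching one state before another to additive error $\varepsilon$. The main tool is an inequality for Markov chains obtained from optimal transport to the Gaussian measure.

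## 1 Introduction

Hyperlinks, citations and the transitions of a Markov model all have a direction. Several standard graph learning methods handle such data, because their predictions are expectations over a random walk. The *harmonic function solution* for semi-supervised learning (HFS, Zhu et al., 2003) predicts the mean of the first label that the walk meets. *Laplacian smoothing* (LapSmo, Sadhanala et al., 2016) predicts the mean of the signal at a random time. Both need the $m$ edges of the graph, and $m$ can be of order $n^2$.

Calandriello et al. (2018) proposed to sparsify the graph before seeing the labels, and then to bound the error that this causes downstream. We ask whether this can be done for every directed graph, with a guarantee at every node. Three existing approaches address parts of the question.

*Undirected sparsification.* Sampling by effective resistance gives spectral sparsifiers with $O(n\log(n)/\varepsilon^2)$ edges (Spielman & Srivastava, 2011). Calandriello et al. (2018) allow an extra additive error and derive learning guarantees. Their bounds concern errors aggregated over nodes, and they rely on the symmetry of the Laplacian.

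*Directed spectral sparsification.* Cohen et al. (2017) rescale a strongly connected graph by its stationary distribution $\pi$ and sparsify the resulting Eulerian graph. Later work strengthened the notion of approximation (Ahmadinejad et al., 2023) and reduced the size (Lau et al., 2024; Anand, 2026). These guarantees hold in quadratic norms weighted by $\pi$, so the bounds that they give at a node $v$ deteriorate as $\pi_v$ decreases. Even in an unweighted graph, $\pi_v$ can be $2^{-\Omega(n)}$.

*Sampling transitions.* One can keep a few random successors of each node. For discounted problems, $\widetilde O(h/\varepsilon^2)$ samples per node suffice, where $h$ is the expected length of the walk (Azar et al., 2013). But $h$ can be exponential in $n$, and independent errors do accumulate along long walks (Sec. 3.2).

**Contribution.** We show that $\widetilde O(n/\varepsilon^2)$ edges suffice for every directed graph, with no assumption on its weights or connectivity (Thm. 1). The guarantee covers any quantity defined by a killed random walk that collects rewards. This includes HFS, LapSmo, absorption probabilities, hitting times and discounted values. To our knowledge, no sparsifier of near-linear size was known to have such a guarantee on general directed graphs. Our result concerns size: the construction solves polynomially many linear programs, and it is neither distributed nor near-linear in time.

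## 2 Background

Inequalities between vectors are entrywise, $\chi_x$ is the indicator vector of node $x$, and $\log$ is the natural logarithm. All implicit constants are absolute.

### 2.1 Directed graphs and random walks

Let $\mathcal G$ be a weighted directed graph on a set $\mathcal V$ of $n\ge2$ nodes. We give a self-loop to each node without outgoing edges. Self-loops are never modified and are not counted as edges. Let $A$ be the adjacency matrix and $D$ the diagonal matrix of weighted out-degrees. The Laplacian is $L_{\mathcal G}\triangleq D-A$ and the transition matrix is $P\triangleq D^{-1}A$.

Suppose that $P$ is irreducible, with stationary distribution $\pi$. For $x\neq y$, let $p(x,y)$ be the probability that the walk from $x$ reaches $y$ before returning to $x$. The *commute time* $R(x,y)$ is the expected time to go from $x$ to $y$ and back. It is a metric. We use two classical facts (Aldous & Fill, 2002, Ch. 2). First,

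$$R(x,y)=\frac1{\pi_x\,p(x,y)}.\tag{1}$$

Second, the expected number of visits to $y$ between consecutive visits to $x$ is $\pi_y/\pi_x$.

### 2.2 Learning on graphs

A *task* is a pair $(\theta,b)$ of survival probabilities $\theta\in[0,1]^{\mathcal V}$ and rewards $b\in[0,\infty)^{\mathcal V}$. On each visit to $x$, including at time zero, the *killed walk* collects $b_x$. It then takes a step of $P$ with probability $\theta_x$, and otherwise stops.

Let $\Theta\triangleq\operatorname{diag}(\theta)$. The task is *well posed* if every closed communicating class of $P$ contains a node with $\theta_x<1$. In that case we set

$$N\triangleq(I-\Theta P)^{-1},\qquad \widehat f\triangleq Nb.$$

Here $N(v,x)$ is the expected number of visits to $x$ starting from $v$, and $\widehat f(v)$ is the expected total reward. Note that $N(v,x)\le N(x,x)$ and $N(\mathbf 1-\theta)=\mathbf 1$.

For labels $y\in[0,1]^{\mathcal V}$ and a nonnegative diagonal matrix $C$, the estimator

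$$\widehat f=(L_{\mathcal G}+C)^{-1}Cy\tag{2}$$

solves the task with $\theta_x=D_{xx}/(D_{xx}+C_{xx})$ and $b_x=(1-\theta_x)y_x$. Its entries lie in $[0,1]$.

**Laplacian smoothing.** Taking $C=I/\lambda$ gives $\widehat f=(I+\lambda L_{\mathcal G})^{-1}y$.

**Semi-supervised learning (SSL).** HFS takes $C$ supported on the labeled set. Hard labels correspond to $C_{xx}=\infty$, that is, to $\theta_x=0$.

On undirected graphs these are the usual penalized least-squares estimators. On directed graphs we take Eq. 2 as their definition.

## 3 Random-Walk Sparsification

### 3.1 $(\varepsilon,\gamma)$-walk sparsifiers

We combine a multiplicative and an additive error, as ridge spectral sparsifiers do, but we impose the bound on each prediction.

**Definition 1.** An *$(\varepsilon,\gamma)$-walk sparsifier* of $\mathcal G$ with failure probability $\delta$ is a random reweighted sub-graph $\mathcal H$ with the same weighted out-degrees and the same closed classes as $\mathcal G$, and with the following property. For each well-posed task, the solution $\widetilde f$ computed on $\mathcal H$ satisfies, with probability at least $1-\delta$,

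$$(1-\varepsilon)\widehat f-\varepsilon\gamma\|\widehat f\|_\infty\mathbf 1\;\le\;\widetilde f\;\le\;(1+\varepsilon)\widehat f+\varepsilon\gamma\|\widehat f\|_\infty\mathbf 1.\tag{3}$$

The distribution of $\mathcal H$ does not depend on the task. Some restriction on the task is necessary, because labels chosen after seeing $\mathcal H$ could mark exactly the retained successors of a node.

**Definition 2.** For irreducible $P$, the *directed effective resistance* of an edge $(x,y)$ is

$$r_{xy}\triangleq P_{xy}/p(x,y)=\pi_xP_{xy}R(x,y).$$

These numbers sum to at most $2n$ (Lem. 2), so most edges of a dense graph have little individual influence. The difficulty is to keep their influences from adding up.

### 3.2 The algorithm

We describe the construction for irreducible $P$. Appendix B.6 reduces the general case to this one.

**The structure.** Let $\mathcal I\triangleq\{*,0,1,\dots,\lfloor\log_2n\rfloor\}$ and $k\triangleq\lfloor20|\mathcal I|\log n\rfloor+2$. A *block* $B$ at $x$ is a set of $k$ edges leaving $x$, which we identify with their heads. A *move* for $B$ is a vector $\zeta\in\mathbb R^{\mathcal V}$ supported on $B$ such that

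$$\zeta^{\mathsf T}\mathbf 1=0,\qquad\max_{y\in B}|\zeta_y|/P_{xy}=1.$$

Both matrices $P\pm\chi_x\zeta^{\mathsf T}$ are stochastic and have no new edges. At least one of them has fewer edges than $P$.

> **Algorithm 1.** Input: an irreducible $P$ and a target size $M$.
>
> While $P$ has $m>M$ edges:
> 1. Group the edges with $r_{xy}\le4n/m$ into as many edge-disjoint blocks as possible.
> 2. Compute the distributions of moves given by Lem. 1 for the current $P$.
> 3. Draw a uniform block $B$, with tail $x$, a move $\zeta_B$, and an independent uniform sign $s$.
> 4. Set $P\leftarrow P+s\chi_x\zeta_B^{\mathsf T}$.
>
> Output: the graph with adjacency matrix $DP$.

**The reference chains.** The moves are chosen against $O(\log n)$ auxiliary chains. Let $\overline R(x,y)$ be the minimum, over sequences of nodes from $x$ to $y$, of the largest commute time between consecutive nodes. This is an ultrametric, and $\overline R\le R\le n\overline R$. Any two of its closed balls are nested or disjoint. We can therefore number the nodes $1,\dots,n$ so that every ball is an interval.

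The *color* of a node is the exponent of $2$ in its number. Every interval has a unique node of largest color, because a larger color occurs between any two nodes of equal color.

Let $T_i$ be the set of nodes of color $i$. Let $Q_i$ be obtained from $P$ by replacing the rows in $T_i$ with the uniform distribution on $\mathcal V$. This chain is irreducible, and we normalize its stationary measure $\mu_i$ by $\mu_i(T_i)=n$. We also set $T_*=\emptyset$, $Q_*=P$ and $\mu_*=\pi$.

**The resparsification.** Given a random move for each block, define

$$\Psi_x(F)\triangleq\sum_{B\text{ at }x}\mathbb E\,|\zeta_B^{\mathsf T}F|,\qquad F\in\mathbb R^{\mathcal V}.$$

This is a seminorm that vanishes on constants. Since the blocks are edge-disjoint,

$$\Psi_x(F)\le\sum_yP_{xy}|F(y)-F(x)|.\tag{4}$$

Well-chosen moves satisfy a much stronger bound, in which the gradient of $F$ is replaced by its Laplacian.

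**Lemma 1.** For any edge-disjoint blocks, there are random moves such that for all $i\in\mathcal I$ and $F\in\mathbb R^{\mathcal V}$,

$$\sum_{x\notin T_i}\mu_i(x)\Psi_x(F)\le K\sum_x\mu_i(x)\,|(F-Q_iF)(x)|,\tag{5}$$

where $1\le K=O(\log^{9/2}n)$. Their distributions can be found by a linear program of polynomial size.

**Performance.** Our main result is the following.

**Theorem 1.** Let $\varepsilon,\gamma\in(0,1]$ and $\delta\in(0,1)$. Every weighted directed graph on $n$ nodes has an $(\varepsilon,\gamma)$-walk sparsifier with failure probability $\delta$ whose number of edges is always

$$O\!\left(\frac{n\log^{11}(n)\log(n/\delta)}{\varepsilon^2\gamma}\right).$$

For a strongly connected graph with $m$ edges, Alg. 1 produces it in at most $2m$ iterations in expectation.

We have not optimized the logarithmic factors. Apart from them, the dependence on $n$ and $\varepsilon$ cannot be improved.

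**Proposition 1.** For even $n$ and $\delta<3/16$, there is a graph on which every $(\varepsilon,1)$-walk sparsifier has worst-case size at least $\frac n2\min\{\frac n4,\frac1{128\varepsilon^2}\}$.

**Discussion.** The following example, which the proofs do not use, illustrates why we avoid independent sampling. Take nodes $x_0,\dots,x_{\ell+1}$, with edges $x_0\to x_1$ and $x_{\ell+1}\to x_\ell$. Each inner node $x_j$ points to $d$ new nodes, all of which point to $2d$ further nodes. Half of the latter lead to $x_{j+1}$ and half to $x_{j-1}$.

If each middle node keeps $q$ independent samples of its successor, the probability $p_j$ of moving right becomes an average of $qd$ fair coins. The log-ratio of the stationary probabilities of the two ends changes from $0$ to $\sum_j\log(p_j/(1-p_j))$, which fluctuates on the scale $\sqrt{\ell/(qd)}$. For $\ell=d^2$, this is small only when $q\gg n^{1/3}$.

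Several of our ingredients come from earlier work:

- Random signs on small groups of edges appear in the short-cycle method of Chu et al. (2018). Our groups lie within one row, so each update has rank one.
- Martingale analyses of repeated sparsification were given by Kyng et al. (2017) and Calandriello et al. (2018). Li & Schild (2018) track an inverse Laplacian through rank-one updates.
- The equal-measure partition in Lem. 3 is semi-discrete optimal transport (Aurenhammer et al., 1998). The idea that entropy limits the dimension of harmonic functions appears in Benjamini et al. (2015).
- The random rescaling in Appendix B.3 adapts the $\ell_1$ subspace embeddings of Woodruff & Zhang (2013).
- Our colors are the standard conflict-free coloring of intervals (see Even et al., 2003).

## 4 Downstream Guarantees

In Thms. 2 and 3, $\mathcal H$ is an $(\varepsilon,1)$-walk sparsifier with failure probability $\delta$, and $y\in[0,1]^{\mathcal V}$ is fixed independently of $\mathcal H$.

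### 4.1 Generalization bounds for SSL

For a distribution $\nu$ of test nodes, let $\mathcal R_\nu(f)\triangleq\sum_x\nu_x(f(x)-y_x)^2$.

**Theorem 2.** Fix a labeled set and soft or hard label weights for which HFS is well posed. With probability at least $1-\delta$,

$$\|\widetilde f-\widehat f\|_\infty\le2\varepsilon\qquad\text{and}\qquad\sup_\nu|\mathcal R_\nu(\widetilde f)-\mathcal R_\nu(\widehat f)|\le4\varepsilon.$$

Any generalization bound for the exact solution thus transfers to the sparse one. The bound of Calandriello et al. (2018), proved for a centered variant of HFS on undirected graphs, involves the spectral gap and the number of labels. Thm. 2 involves neither.

### 4.2 Bounds for LapSmo

One sparsifier can be reused to tune the regularization.

**Theorem 3.** Let $0<\lambda_0\le\lambda_1$. With probability at least $1-\delta\,(1+\varepsilon^{-1}\log(\lambda_1/\lambda_0))$,

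$$\sup_{\lambda\in[\lambda_0,\lambda_1]}\|(I+\lambda L_{\mathcal H})^{-1}y-(I+\lambda L_{\mathcal G})^{-1}y\|_\infty\le4\varepsilon.$$

### 4.3 Bounds for other problems

Since the size is logarithmic in $1/\delta$, a single sub-graph can preserve polynomially many tasks.

**Proposition 2.** For every irreducible chain $P$ and $\varepsilon\in(0,1]$, there is an irreducible chain supported on $O(n\log^{12}(n)/\varepsilon^2)$ transitions of $P$ that simultaneously preserves:

1. the probability of reaching $x$ before $z$ from $v$, for all $v$ and all $x\neq z$, to additive error $\varepsilon$;
2. every escape probability $p(x,z)$, stationary probability and commute time, to relative error $\varepsilon$;
3. every expected hitting time $H(v,z)$, to additive error $\varepsilon\max_uH(u,z)$.

## References

Ahmadinejad, A., Peebles, J., Pyne, E., Sidford, A., and Vadhan, S. Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541, 2023.

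Aldous, D. and Fill, J. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

Anand, E. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.

Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

Azar, M. G., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

Calandriello, D., Koutis, I., Lazaric, A., and Valko, M. Improved large-scale graph learning through ridge spectral sparsification. *ICML*, 2018. arXiv:2604.20078.

Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., and Wang, J. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

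Cohen, M., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., and Vladu, A. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

Even, G., Lotker, Z., Ron, D., and Smorodinsky, S. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM Journal on Computing*, 2003.

Gaudillière, A. and Landim, C. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 2014.

Kyng, R., Pachocki, J., Peng, R., and Sachdeva, S. A framework for analyzing resparsification algorithms. *SODA*, 2017.

Lau, L. C., Wang, R., and Zhou, H. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

Li, H. and Schild, A. Spectral subspace sparsification. *FOCS*, 2018.

Sadhanala, V., Wang, Y.-X., and Tibshirani, R. Graph sparsification approaches for Laplacian smoothing. *AISTATS*, 2016.

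Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

Woodruff, D. and Zhang, Q. Subspace embeddings and $\ell_p$-regression using exponential random variables. *COLT*, 2013.

Zhu, X., Ghahramani, Z., and Lafferty, J. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A Proofs for Prop. 1 and the statements in Sec. 4

**Proof of Prop. 1.** Take $n/2$ sources, each joined by unit-weight edges to the same $n/2$ sinks. Give the sinks independent uniform hard labels in $\{0,1\}$.

Suppose that $\mathcal H$ always has fewer edges than stated. Then some source $v$ has $q<\min\{n/4,1/(128\varepsilon^2)\}$ successors. Let $\widetilde P$ be the transition matrix of $\mathcal H$, and set $c_z=\widetilde P_{vz}-2/n$ for each sink $z$. Then $\sum_zc_z=0$ and

$$\|c\|_2^2\ge\frac1q-\frac2n\ge\frac1{2q}>64\varepsilon^2.$$

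Given $\mathcal H$, the error at $v$ is $\frac12\sum_zc_zs_z$ with independent uniform signs $s_z$. The fourth moment of this sum is at most three times its squared variance. By the Paley–Zygmund inequality, its absolute value is at least $\|c\|_2/4>2\varepsilon$ with probability at least $3/16$. By averaging, some fixed labeling violates Eq. 3 with probability at least $3/16$. ∎

**Proof of Thm. 2.** Both solutions lie in $[0,1]^{\mathcal V}$, so Eq. 3 gives the first bound. The second follows because the squared loss is $2$-Lipschitz on $[0,1]$. ∎

**Proof of Thm. 3.** On either graph, $S=(I+\lambda L)^{-1}$ is stochastic and $\lambda\,\partial_\lambda Sy=-S(y-Sy)$. The solution is therefore $1$-Lipschitz in $\log\lambda$ for the sup norm. Apply Eq. 3 at the points $\lambda_0e^{j\varepsilon}\le\lambda_1$, for integers $j\ge0$, and take a union bound. ∎

**Proof of Prop. 2.** Apply Thm. 1 with $\gamma=1$, $\delta=1/(4n^2)$ and accuracy $\varepsilon'$, a small constant multiple of $\varepsilon$. With positive probability, Eq. 3 holds for all of the following tasks, of which there are at most $3n^2$.

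- For $\theta=\mathbf 1-\chi_x-\chi_z$ and $b=\chi_x$, the solution is the probability of reaching $x$ before $z$.
- For $\theta=b=\mathbf 1-\chi_z$, the solution is $H(\cdot,z)$.
- For $\theta=\mathbf 1-\chi_z$ and $b=\chi_x$, we have $\widehat f(x)=\|\widehat f\|_\infty=1/p(x,z)$.

The last family gives relative error $O(\varepsilon')$ for escape probabilities. By Eq. 1, $\pi_x/\pi_z=p(z,x)/p(x,z)$. The same relative bound therefore holds for $\pi$, and then for $R$. ∎

## B Proof of Thm. 1

Until Sec. B.6, $P$ is irreducible. We write $f=Nb$ for the solution of a well-posed task. Since $b\ge0$, for any stopping time $\sigma$ of the killed walk $(X_t)$ we have

$$\mathbb E_u[f(X_\sigma)]\le f(u).\tag{6}$$

Here, and for every other function of $X_\sigma$, the value is taken to be zero if the walk is killed before reaching time $\sigma$.

### B.1 Estimates for the killed walk

Define $\Delta(x)\triangleq N(x,x)/\pi_x$.

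**Lemma 2.** The following hold for all $x\ne y$.

**(a)** The directed effective resistances sum to at most $2n$.

**(b)** $P_{xy}|N(y,x)-N(x,x)|\le2r_{xy}$ and $N(x,x)P_{xy}|f(y)-f(x)|\le2r_{xy}\|f\|_\infty$.

**(c)** The killed walk from $x$ visits $y$ with probability at most $\Delta(x)/R(x,y)$. Moreover, $N(x,y)\le\pi_y\Delta(x)$ and $\Delta(x)\le R(x,y)+\Delta(y)$.

*Proof.* (a) We use the known comparison with the symmetrized chain (Gaudillière & Landim, 2014). Consider the undirected network with conductances $c_{zz'}=(\pi_zP_{zz'}+\pi_{z'}P_{z'z})/2$ and effective resistances $R^{\rm s}$. Let $u(z)$ be the probability that the unkilled walk from $z$ reaches $x$ before $y$. By stationarity and the Dirichlet principle,

$$\frac1{R(x,y)}=\sum_z\pi_zu(z)(u-Pu)(z)=\sum_{\{z,z'\}}c_{zz'}(u(z)-u(z'))^2\ge\frac1{R^{\rm s}(x,y)}.$$

Foster's theorem states that $\sum_{\{x,y\}}c_{xy}R^{\rm s}(x,y)=n-1$. Hence $\sum r_{xy}\le2(n-1)$.

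(b) Let $h$ be the expected reward that the killed walk from $y$ collects strictly before visiting $x$. Let $h_0$ be the probability that it never visits $x$. Let $p'$ be the probability that the killed walk from $x$ reaches $y$ before returning to $x$.

Summing rewards over the excursions from $x$ gives $f(x)\ge N(x,x)p'h$. The killed walk fails to return to $x$ with probability $1/N(x,x)$. Coupling it with the unkilled walk gives $p(x,y)\le p'+1/N(x,x)$. Therefore

$$N(x,x)P_{xy}h=r_{xy}N(x,x)p(x,y)h\le r_{xy}(f(x)+h)\le2r_{xy}\|f\|_\infty.$$

The same argument with rewards $\mathbf 1-\theta$ gives $N(x,x)P_{xy}h_0\le2r_{xy}$. Both claims follow, since $N(x,x)-N(y,x)=N(x,x)h_0$, and $f(y)-f(x)=h-h_0f(x)$ is a difference of nonnegative terms.

(c) The expected number of excursions started at $x$ is $N(x,x)$. Each visits $y$ with probability at most $p(x,y)$, and makes at most $\pi_y/\pi_x$ visits to $y$ in expectation. This proves the first two claims. Counting visits to $x$ before and after the first visit to $y$ gives

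$$N(x,x)\le\frac1{p(x,y)}+N(y,x)\le\pi_xR(x,y)+\pi_x\Delta(y).\qquad∎$$

Combining (a), (b) and Eq. 4 gives the crude bound

$$\sum_xN(x,x)\Psi_x(f)\le4n\|f\|_\infty.\tag{7}$$

### B.2 Tangent spaces of logarithmic dimension

**Lemma 3.** For any $n$ points $(a_x)$ in a Euclidean space, there are subspaces $E_x$ of dimension at most $20\log n$ with the following property. For every stochastic matrix $Q$ with stationary measure $\mu$,

$$\sum_{x,y}\mu(x)Q_{xy}\operatorname{dist}(a_y-a_x,E_x)\le\sqrt{2\log n}\,\sum_x\mu(x)\Big\|a_x-\sum_yQ_{xy}a_y\Big\|_2.$$

*Proof.* It suffices to find the subspaces, together with numbers $\phi_x$ and vectors $\bar\xi_x$ of norm at most $\sqrt{2\log n}$, such that

$$\operatorname{dist}(a_y-a_x,E_x)\le\phi_y-\phi_x-\langle\bar\xi_x,a_y-a_x\rangle\quad\text{for all }x,y.\tag{8}$$

Indeed, when we sum Eq. 8 with weights $\mu(x)Q_{xy}$, the terms in $\phi$ cancel by stationarity. Equal points can share their $\phi_x$, $\bar\xi_x$ and $E_x$, so we assume that the points are distinct.

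**Step 1 (cells of equal measure).** Let $\xi$ be a standard Gaussian vector. Consider

$$\phi\mapsto\mathbb E\max_x\big(\langle\xi,a_x\rangle-\phi_x\big).$$

This function is at least $\max_x(-\phi_x)$, so it attains a minimum on the hyperplane $\sum_x\phi_x=0$. Ties have probability zero. The function is therefore differentiable, with partial derivatives $-\mathbb P(\xi\in\Omega_x)$, where

$$\Omega_x\triangleq\{\xi:\langle\xi,a_y-a_x\rangle\le\phi_y-\phi_x\text{ for all }y\}.$$

At the minimum these derivatives are equal, so every cell has probability $1/n$.

Set $\bar\xi_x\triangleq\mathbb E[\xi\mid\xi\in\Omega_x]$. Then the right side of Eq. 8 is nonnegative. Jensen's inequality gives

$$e^{\|\bar\xi_x\|^2}\le\mathbb E[e^{\langle\bar\xi_x,\xi\rangle}\mid\xi\in\Omega_x]\le ne^{\|\bar\xi_x\|^2/2},$$

so $\|\bar\xi_x\|^2\le2\log n$.

**Step 2 (the subspaces).** Fix $x$ and start from $E_x=\{0\}$. While some $y$ violates Eq. 8, add $a_y-a_x$ to the span. Let $y_1,\dots,y_d$ be the nodes added, and let $\ell_j>0$ be the distance of $a_{y_j}-a_x$ from the preceding span. Define

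$$Z_j\triangleq\frac{\phi_{y_j}-\phi_x-\langle\xi,a_{y_j}-a_x\rangle}{\ell_j}.$$

Then $Z_j\ge0$ on $\Omega_x$. Since $y_j$ violated Eq. 8, we also have $\mathbb E[Z_j\mid\xi\in\Omega_x]<1$.

Let $\xi_1,\dots,\xi_d$ be the coordinates of $\xi$ in the Gram–Schmidt basis of the added vectors. They are independent standard Gaussians, and $Z_j=t_j-\xi_j$, where $t_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

**Step 3 (the dimension).** Let $c=1/20$ and let $\Phi$ be the standard normal distribution function. For any real $t$, with $u=t-c$,

$$\mathbb E\big[e^{-c(t-\xi_1)}\,\mathbb I\{\xi_1\le t\}\big]=e^{-c^2/2}e^{-cu}\Phi(u)\le e^{-2c}.$$

The inequality is clear for $u\ge2$. For $u\le2$, log-concavity gives $\Phi'(u)/\Phi(u)\ge\Phi'(2)/\Phi(2)>c$, so $e^{-cu}\Phi(u)$ is increasing there.

Apply Jensen's inequality on $\Omega_x$, and then integrate out $\xi_d,\dots,\xi_1$ in that order:

$$\frac{e^{-cd}}n\le\mathbb E\Big[\mathbb I\{\xi\in\Omega_x\}\,e^{-c\sum_jZ_j}\Big]\le\mathbb E\prod_j\big(e^{-cZ_j}\,\mathbb I\{Z_j\ge0\}\big)\le e^{-2cd}.$$

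Hence $d\le20\log n$. ∎

### B.3 Proof of Lem. 1 (existence of the moves)

**Step 1 (finitely many test functions).** The matrix $L_i\triangleq\operatorname{diag}(\mu_i)(I-Q_i)$ has the constants as its kernel and $\mathbf 1^\perp$ as its range. For $j=(i,z)\in\mathcal I\times\mathcal V$, choose $F_j$ with $L_iF_j=\chi_z-\chi_1$. There are $J\triangleq n|\mathcal I|$ such indices.

Up to an additive constant, every $F$ equals $\sum_z(L_iF)(z)F_{(i,z)}$. For a block $B$ at $x$, define the linear forms

$$\Lambda_{B,j}(\zeta)\triangleq\mathbb I\{x\notin T_i\}\,\mu_i(x)\,\zeta^{\mathsf T}F_j.$$

By the triangle inequality, Eq. 5 follows from

$$\sum_B\mathbb E|\Lambda_{B,j}(\zeta_B)|\le K\quad\text{for all }j.\tag{9}$$

The set of moves of each block is compact. By the minimax theorem, it suffices to show that for every probability vector $\rho\in\mathbb R^J$,

$$\sum_Bc_B\le K,\qquad c_B\triangleq\min_{\zeta\text{ a move for }B}\sum_j\rho_j|\Lambda_{B,j}(\zeta)|.$$

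**Step 2 (a bound on the largest term).** For $\omega\in(0,\infty)^J$, define

$$Y_B(\omega)\triangleq\min_{\zeta\text{ a move for }B}\max_j\omega_j\rho_j|\Lambda_{B,j}(\zeta)|.$$

For each $i$, apply Lem. 3 to the points $a^i_x\triangleq(\omega_j\rho_jF_j(x))_{j\in\{i\}\times\mathcal V}$, and call the subspaces $E^i_x$.

For a block $B$ at $x$, require that $\zeta^{\mathsf T}\mathbf 1=0$ and that $\sum_y\zeta_y(a^i_y-a^i_x)\perp E^i_x$ for every $i$. These are fewer than $k$ homogeneous linear constraints on $k$ unknowns. They have a nonzero solution, which we scale to be a move. For this move,

$$\Big\|\sum_y\zeta_ya^i_y\Big\|_2\le\sum_{y\in B}P_{xy}\operatorname{dist}(a^i_y-a^i_x,E^i_x).$$

Row $x$ of $Q_i$ equals row $x$ of $P$ whenever $x\notin T_i$. Thus

$$Y_B(\omega)\le\sum_i\sum_{y\in B}\mu_i(x)(Q_i)_{xy}\operatorname{dist}(a^i_y-a^i_x,E^i_x).$$

Sum over the blocks, and use Lem. 3, $\|\cdot\|_2\le\|\cdot\|_1$ and $\|L_iF_j\|_1\le2$. This gives

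$$\sum_BY_B(\omega)\le2\sqrt{2\log n}\,\sum_j\omega_j\rho_j.\tag{10}$$

**Step 3 (from the largest term to the sum).** Draw $\omega_j=\min\{1/U_j,J\}$, with $U_j$ independent and uniform on $(0,1)$. Then $\mathbb E\,\omega_j=1+\log J$.

Let $\tau\ge1$, and fix $z\in\mathbb R^J$ with $\|z\|_1=1$. The coordinates with $|z_j|<1/(\tau J)$ have total mass at most $1/\tau$. For any other coordinate, $\omega_j|z_j|\ge1/\tau$ whenever $U_j\le\tau|z_j|$. Hence

$$\mathbb P\big(\max_j\omega_j|z_j|<1/\tau\big)\le e^{1-\tau}.$$

Now fix a subspace of $\mathbb R^J$ of dimension at most $k$. Its $\ell_1$ unit sphere has a $1/(2\tau J)$-net with at most $(6\tau J)^k$ points. Choose $\tau=O(k\log n)$ such that $(6\tau J)^ke^{1-\tau}\le1/2$. Since $\omega_j\le J$, with probability at least $1/2$ every $z$ in the subspace satisfies

$$\|z\|_1\le2\tau\max_j\omega_j|z_j|.$$

Apply this to the subspace of vectors $(\rho_j\Lambda_{B,j}(\zeta))_j$ with $\zeta$ supported on $B$. We get $c_B\le2\tau Y_B$ with probability at least $1/2$, so $c_B\le4\tau\,\mathbb EY_B$. By Eq. 10,

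$$\sum_Bc_B\le8\tau\sqrt{2\log n}\,(1+\log J)=O(\log^{9/2}n).$$

**Step 4 (the linear program).** For each block $B$ at $x$ and each $y\in B$, introduce a number $t_{B,y}\ge0$ and a zero-sum vector $z_{B,y}$ supported on $B$. Require

$$\sum_{y\in B}t_{B,y}=1,\qquad|z_{B,y}(y')|\le t_{B,y}P_{xy'},\qquad z_{B,y}(y)=t_{B,y}P_{xy},$$

and $\sum_{B,y}|\Lambda_{B,j}(z_{B,y})|\le K$ for all $j$.

To see that this is feasible, take moves satisfying Eq. 9. Flip signs so that the first coordinate with $|\zeta_y|=P_{xy}$ is positive. Let $t_{B,y}$ be the probability that this coordinate is $y$, and let $z_{B,y}$ be the expectation of $\zeta_B$ times the indicator of that event. Conversely, given a feasible point, choosing $z_{B,y}/t_{B,y}$ with probability $t_{B,y}$ gives moves satisfying Eq. 9. ∎

### B.4 Bounding the total sensitivity

Fix the moves of Lem. 1. The first-order effect of all blocks on the prediction at $u$ is measured by

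$$W(u)\triangleq\sum_xN(u,x)\,\theta_x\Psi_x(f).$$

This is the expected total cost of the killed walk from $u$, if each visit to $x$ costs $\theta_x\Psi_x(f)$. We first bound the cost of a part of the walk that can be compared with a single reference chain.

**Lemma 4.** Let $i\in\mathcal I$ and $u\in U\subseteq\mathcal V\setminus T_i$. Let $g(x)$ be the expected number of visits to $x$ by the killed walk from $u$ before it leaves $U$. Suppose that a positive multiple $\mu$ of $\mu_i$ satisfies $g(x)\le\mu(x)\le n^5N(x,x)$ on $U$. Then

$$\sum_{x\in U}g(x)\theta_x\Psi_x(f)\le K'f(u)+\frac{4\|f\|_\infty}n,\qquad K'\triangleq(4K+1)\lceil7\log_2n\rceil.$$

*Proof.* The nodes with $g(x)\le n^{-7}\mu(x)$ satisfy $g(x)\le n^{-2}N(x,x)$. By Eq. 7, they contribute at most $4\|f\|_\infty/n$. The other nodes are covered by $\lceil7\log_2n\rceil$ sets of the form

$$S=\{x\in U:t\mu(x)<g(x)\le2t\mu(x)\}.$$

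We show that each such set contributes at most $(4K+1)f(u)$.

For the killed walk from $y$, let $F(y)$ be the expected value of $f$ at its first visit to $S$, counting zero if it is killed or leaves $U$ first. Then $F=f$ on $S$ and $F=0$ outside $U$. By Eq. 6, $0\le F\le f$.

On $U$, let $q\triangleq F-\Theta PF$. This vanishes on $U\setminus S$, while on $S$

$$q=b+\Theta P(f-F)\ge0.$$

The vector $g$ is row $u$ of the inverse of the $U\times U$ submatrix of $I-\Theta P$. Hence

$$\sum_{x\in S}g(x)q(x)=F(u)\le f(u).\tag{11}$$

Since $F\ge0$ and $Q_i$ agrees with $P$ on the rows in $U$, the function $F-Q_iF$ is at most $q$ on $S$ and at most $0$ elsewhere. Its sum against $\mu$ is zero by stationarity. Therefore

$$\sum_x\mu(x)|(F-Q_iF)(x)|\le2\sum_{x\in S}\mu(x)q(x)\le\frac{2f(u)}t.$$

Eq. 5 is invariant under scaling $\mu_i$, so

$$\sum_{x\in S}g(x)\Psi_x(F)\le2t\sum_{x\in S}\mu(x)\Psi_x(F)\le4Kf(u).$$

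Finally, for $x\in S$, Eq. 4 gives $\theta_x\Psi_x(f-F)\le\theta_x\,(P(f-F))(x)\le q(x)$. By Eq. 11, these terms add at most $f(u)$. ∎

We now show that $O(\log n)$ such parts are enough, whatever the range of the edge weights.

**Lemma 5.** For every $u$, we have $W(u)\le K''(f(u)+\|f\|_\infty/n)$, where $1\le K''=O(\log^{13/2}n)$.

*Proof.* Associate with each node $x$ the ball

$$\mathcal B(x)\triangleq\{z:\overline R(x,z)\le n^3\Delta(x)\}.$$

Call the largest color in $\mathcal B(x)$ the *level* of $x$. We prove by induction on the level $i$ of $u$ that

$$W(u)\le(i+1)\big(2K'f(u)+12\|f\|_\infty/n\big).\tag{12}$$

Let $o$ be the unique node of color $i$ in $\mathcal B(u)$, and define

$$U\triangleq\{x\in\mathcal B(u):o\in\mathcal B(x)\}.$$

This set contains $u$ and $o$. Every $x\in U$ satisfies $R(x,o)\le n^4\Delta(x)$.

**Step 1 (before reaching $o$ or leaving $U$).** This part is empty if $u=o$, so suppose that $u\ne o$. The set $U\setminus\{o\}$ is disjoint from $T_i$.

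Let $G(z,x)$ be the expected number of visits to $x$ by the unkilled walk from $z$ before it hits $T_i$. For $x\notin T_i$, stationarity reads $\mu_i(x)=1+\sum_{z\notin T_i}\mu_i(z)P_{zx}$. Hence $\mu_i(x)=\sum_{z\notin T_i}G(z,x)$. For $x\in U\setminus\{o\}$, it follows that

$$G(u,x)\le\mu_i(x)\le nG(x,x)\le\frac n{p(x,o)}=n\pi_xR(x,o)\le n^5N(x,x).$$

The visit counts of this part are at most $G(u,\cdot)$, so Lem. 4 applies to $U\setminus\{o\}$ with $\mu=\mu_i$. The cost is at most $K'f(u)+4\|f\|_\infty/n$.

**Step 2 (from $o$ until leaving $U$).** Use the chain $Q_*=P$ and the measure $\mu=\Delta(o)\pi$. By Lem. 2(c), for $x\in U$,

$$N(o,x)\le\pi_x\Delta(o)\le\pi_x(n^4+1)\Delta(x)\le n^5N(x,x).$$

By Lem. 4, the cost from $o$ is at most $K'f(o)+4\|f\|_\infty/n$. By Eq. 6, the probability of reaching $o$, multiplied by $f(o)$, is at most $f(u)$. The expected cost of this part is therefore at most $K'f(u)+4\|f\|_\infty/n$.

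**Step 3 (after leaving $U$).** Let $X$ be the first node visited outside $U$. The remaining cost is $\mathbb E_u[W(X)]$.

Every $z\notin\mathcal B(u)$ has $R(u,z)>n^3\Delta(u)$. By Lem. 2(c) and a union bound, $X\notin\mathcal B(u)$ has probability at most $n^{-2}$. Since $W\le4n\|f\|_\infty$ by Eq. 7, this case contributes at most $4\|f\|_\infty/n$.

Otherwise $X\in\mathcal B(u)\setminus U$. The ball $\mathcal B(X)$ then meets $\mathcal B(u)$ and omits $o$. Since intersecting balls are nested, $\mathcal B(X)\subseteq\mathcal B(u)\setminus\{o\}$. So the level of $X$ is below $i$, and in particular this case cannot occur when $i=0$. By the induction hypothesis and Eq. 6, it contributes at most $i\,(2K'f(u)+12\|f\|_\infty/n)$.

Adding the three steps proves Eq. 12. The lemma follows because $i\le\log_2n$. ∎

### B.5 The sequential process

Run Alg. 1 with

$$\kappa\triangleq2000\,nk^2K'',\qquad M\triangleq\left\lceil\frac{192\,\kappa\log(2n/\delta)}{\varepsilon^2\gamma}\right\rceil.$$

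Since $\kappa=O(n\log^{21/2}n)$, this is within the size claimed in Thm. 1. We may assume that the input has more than $M$ edges, which forces $\gamma\ge1/n$. Each iteration deletes at most $k$ edges, so the edge count always exceeds $M/2$.

**Step 1 (one update).** Consider an iteration with $m>M$ edges. By Lem. 2(a), at least $m/2$ edges have $r_{xy}\le4n/m$. Fewer than $k$ of them are left ungrouped at each node. So there are at least $(m/2-nk)/k\ge m/(4k)$ blocks.

Fix a task and a node $v$. Let $N$ and $f$ refer to the current chain, and let $\zeta$ be the chosen move, at node $x$. Set

$$\alpha\triangleq\theta_xN(v,x)\,\zeta^{\mathsf T}f,\qquad\beta\triangleq\theta_x\,\zeta^{\mathsf T}N\chi_x.$$

The resistances in a block sum to at most $4nk/m$. Lem. 2(b), the identity $\zeta^{\mathsf T}\mathbf 1=0$ and the definition of $W$ give

$$|\alpha|\le\frac{8nk}m\|f\|_\infty,\qquad|\beta|\le\frac{8nk}m\le\frac12,\qquad\mathbb E|\alpha|\le\frac{4k}mW(v).\tag{13}$$

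The update multiplies $\det(I-\Theta P)$ by $1-s\beta\neq0$. By the Sherman–Morrison formula, it changes $f(v)$ by

$$Y\triangleq\frac{s\alpha}{1-s\beta},\qquad\text{with}\qquad\mathbb E_s[Y]=\frac{\alpha\beta}{1-\beta^2}.$$

The updated chain is irreducible. To see this, take $\theta=\mathbf 1-\chi_z$. If some nodes could no longer reach $z$, they would form a closed set without killing, and the determinant would vanish.

The algorithm is thus well defined. Each iteration deletes an edge with conditional probability at least $1/2$, which gives the bound on the expected number of iterations.

**Step 2 (conditional moments).** The case $b=0$ is trivial, so scale the task to have $\|\widehat f\|_\infty=1$. Let $f_t$ and $m_t$ be the solution and the edge count after $t$ iterations. Freeze the process when the algorithm ends or when $f_t$ first violates Eq. 3 at some node.

Fix $v$ and let $w\triangleq\widehat f(v)+\gamma\in[\gamma,2]$. Before freezing, $f_t(v)\le2w$ and $\|f_t\|_\infty\le3$. Since $1/n\le w$, Lem. 5 applied to the current chain gives $W(v)\le5K''w$. By Eq. 13, conditionally on the past,

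$$|Y|\le\frac\kappa{m_t},\qquad|\mathbb EY|\le\frac{\kappa w}{m_t^2},\qquad\mathbb EY^2\le\frac{\kappa w}{m_t^2}.$$

**Step 3 (concentration).** Let $\eta\triangleq\varepsilon M/(96\kappa)$ and $\Gamma\triangleq24\eta^2\kappa w$. Before freezing, we have $\eta\ge1$, $\eta|Y|\le1$ and $\Gamma/m_t^2\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$,

$$\mathbb Ee^{\pm\eta Y}\le1+\frac{2\eta^2\kappa w}{m_t^2}=1+\frac\Gamma{12m_t^2}.$$

The edge count never increases. With probability at least $1/2$ it decreases, and then $1/m_{t+1}-1/m_t\ge1/m_t^2$. Since $e^{\pm\eta Y}\ge1/e$, and $1-e^{-a}\ge a/2$ for $a\in[0,1]$,

$$\mathbb E\exp\Big(\pm\eta Y-\Gamma\Big(\frac1{m_{t+1}}-\frac1{m_t}\Big)\Big)\le1+\frac\Gamma{12m_t^2}-\frac\Gamma{4e\,m_t^2}\le1.$$

For each sign, the frozen process

$$Z_t^\pm\triangleq\exp\big(\pm\eta(f_t(v)-\widehat f(v))-\Gamma/m_t\big)$$

is therefore a nonnegative supermartingale with $Z_0^\pm\le1$.

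If Eq. 3 fails at $v$ at the freezing time, then one of the two processes exceeds

$$\exp\Big(\eta\varepsilon w-\frac{2\Gamma}M\Big)=\exp\Big(\frac{\varepsilon^2Mw}{192\kappa}\Big)\ge\frac{2n}\delta.$$

By the maximal inequality, each process does so with probability at most $\delta/(2n)$. A union bound over nodes and signs proves Thm. 1 for irreducible chains.

### B.6 Graphs that are not strongly connected

Let $T$ be the union of the closed classes of $P$. We apply the irreducible case with accuracy $\varepsilon'=\varepsilon/3$ and failure probability $\delta/(n+1)$, in two ways.

1. We sparsify the chain on each closed class with at least two nodes. This supplies the rows in $T$.
2. We sparsify the irreducible chain $P'$ obtained from $P$ by replacing the rows in $T$ with the uniform distribution. This supplies the rows outside $T$.

The combined graph $\mathcal H$ has the required size. Each closed class remains irreducible, and every other node can still reach $T$. So $\mathcal H$ has the same closed classes as $\mathcal G$.

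Fix a well-posed task and let $c\triangleq\gamma\|\widehat f\|_\infty$. Define a task $(\theta',b')$ that agrees with $(\theta,b)$ outside $T$, and has $\theta'=0$ and $b'=\widehat f$ on $T$. Its solution on $P'$ is $\widehat f$. Let $N'$ be its visit matrix on the sparsified $P'$, and let $f'\triangleq N'b'$. With probability at least $1-\delta$,

$$|\widetilde f-\widehat f|\le\varepsilon'(\widehat f+c\mathbf 1)\ \text{ on }T,\qquad|f'-\widehat f|\le\varepsilon'(\widehat f+c\mathbf 1)\ \text{ on }\mathcal V.$$

We also have $\widetilde f=N'b''$, where $b''$ equals $b$ outside $T$ and $\widetilde f$ on $T$. The first bound gives $|b''-b'|\le\varepsilon'(b'+c(\mathbf 1-\theta'))$. Since $N'$ is nonnegative and $N'(\mathbf 1-\theta')=\mathbf 1$,

$$|\widetilde f-f'|\le\varepsilon'(f'+c\mathbf 1)\le2\varepsilon'(\widehat f+c\mathbf 1).$$

Hence $|\widetilde f-\widehat f|\le\varepsilon(\widehat f+c\mathbf 1)$ on all of $\mathcal V$, which is Eq. 3. ∎
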